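# Learning to Assign Human Experts under Smoothed Drift: Near-Optimal Rates for Accuracy and Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An institution can influence its decisions, without overruling anyone, by choosing which expert handles which case. Valera, Singla and Gomez-Rodriguez proposed to learn such assignments by posterior sampling. They gave an $O(\sqrt T)$ regret bound for threshold experts and discrete features. How much accuracy and fairness must really be given up while learning?

We determine the worst-case answer up to logarithmic factors in the horizon $T$, for fixed pool and batch sizes with at least three cases per round. The experts follow unknown rules from any VC class containing the two constant rules, their decisions may be flipped at known rates below $1/2$, and the population may drift adaptively under a fixed bound on its density. One sequence $\rho(k)$, the *hiding profile* of the class, governs the problem. The optimal regret is $\min_k\{k+T\rho(k)\}$, and posterior sampling meets this worst-case rate under every prior. If a fair fallback assignment is known, a budget of about $k$ unfair rounds allows regret about $k+T\rho(k)$ and forces regret about $T\rho(k)$. For experts with their own linear rules in $d$ bounded features, the optimal regret is $\widetilde\Theta(T^{(d+1)/(2d+4)})$. For the original threshold model it is $\widetilde\Theta(T^{1/3})$.

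## 1 Introduction

Judges, reviewers and other experts disagree with one another, so the assignment of cases affects both the accuracy and the fairness of the outcomes. Valera, Singla and Gomez-Rodriguez [1] turned this observation into a sequential problem. In each round, a batch of cases is matched to distinct experts, subject to constraints on the benefit received by each group. The experts' behavior is unknown and must be inferred from their decisions.

Their work leaves three questions open. First, all their experts apply thresholds to the same true risk, and they ask what happens when prediction abilities differ. Second, their regret bound depends on the numbers of possible batches and assignments, so it is vacuous for continuous features, and it has no matching lower bound. Third, they do not determine how much unfairness learning requires.

We address these questions for experts with arbitrary rules from a VC class and for smoothed adaptive populations in the sense of [2]. Keeping the class, the pool and batch sizes, the density bound and the known noise level fixed, we show the following.

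I. Under every prior, posterior sampling has regret and excess fairness violation $O(\kappa(T)\log T+\log^2T)$, where $\kappa(T)=\min_k\{k+T\rho(k)\}$ (Theorem 3).

II. For every $k$, a prior-free algorithm has regret $\widetilde O(k+T\rho(k))$. If a fair fallback is known, it has only $\widetilde O(k)$ unfair rounds (Theorem 4).

III. For **every** class containing the constant rules and batches of at least three cases, the worst-case regret is at least of order $\kappa(T)$. Keeping the number of unfair rounds below $k/16$ forces regret of order $T\rho(k)$. Both bounds hold up to an additive constant, even without noise (Theorem 5).

IV. For linear rules on the unit ball of $\mathbb R^d$, $\rho(k)=\Theta(k^{-(d+3)/(d+1)})$ (Theorem 6). For thresholds, the optimal regret is therefore $\widetilde\Theta(T^{1/3})$, and allowing only $k\le T^{1/3}$ unfair rounds raises it to about $T/k^2$.

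General bounds for smoothed contextual bandits [3, 4] and for contextual posterior sampling [5, 6] grow at least like $\sqrt T$. Logarithmic rates are known in two neighboring models. Block and Simchowitz [4] obtain them for smoothed linear classification with full feedback. Foster et al. [7] obtain them for contextual bandits with a reward gap, for i.i.d. contexts if the star number [8] is finite and for adversarial contexts if the eluder dimension [5] is finite. Thresholds have finite star number and infinite eluder dimension. Our results show that drift and partial feedback together make their cost polynomial.

The trade-off in II and III is closest to the one between mistakes and queries that Hanneke and Yang [9] study for i.i.d. streams. Our lower bound uses the dilemma of apple tasting [10], whose realizable rates on unrestricted sequences are $1$, $\sqrt T$ or $T$ [11]. Sellke and Valiant [12] prove a different kind of optimality for posterior sampling, a competitive ratio for the number of mistakes. Wu, Kher and Smyth [13] study heterogeneous agents with i.i.d. tasks and long-run capacities. To our knowledge, the class-by-class characterization under smoothed drift and the exponents in IV are new.

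## 2 Preliminaries

This section introduces the experts' rules and the quantity that measures how hard they are to learn.

**Decision rules.** A case has features $x\in\mathcal X$ and a sensitive attribute $z\in\{0,1\}$. As in [1], its risk $p(x,z)\in[0,1]$ is known, decision $1$ has utility $p(x,z)-c$ for a given $c\in(0,1)$, and decision $0$ has utility zero.

Fix a probability measure $\mu$ on $\mathcal X$ and a class $\mathcal H$ of rules $\mathcal X\to\{0,1\}$. The class has finite VC dimension $D$ and contains both constant rules. We assume that it is indexed by a standard Borel space and that $h(x)$ is jointly measurable. Logarithms are natural.

**The hiding profile.** A *$k$-configuration* consists of a base rule $h_0\in\mathcal H$, alternatives $h_1,\dots,h_k\in\mathcal H$, and deadlines $e_1,\dots,e_k\in[0,1]$. Alternative $j$ is *active* at time $s$ if $s\le e_j$. Its *private region* at such a time is
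$$A_j(s)=\{x:\ h_j(x)\ne h_0(x),\ \text{ and } h_l(x)=h_0(x)\text{ for all active } l\ne j\}.$$
Its *exposure* is $\int_0^{e_j}\mu(A_j(s))\,ds$. Define
$$\rho(k)=\sup_{k\text{-configurations}}\ \min_{j}\int_0^{e_j}\mu(A_j(s))\,ds,\qquad \kappa(S)=\min_{k\ge1}\{k+S\rho(k)\}.$$

A decision observed in a private region tests only one active alternative. The exposure measures how often that alternative can matter while it remains untested.

At any time the private regions are disjoint. They grow with $s$, and they grow when alternatives are deleted. Hence $\rho$ is nonincreasing, $\rho(k)\le1/k$, and $\kappa(S)\le2\sqrt S+1$.

## 3 Problem Formulation

We now describe the experts, the population and the performance measures.

**Experts with different prediction abilities.** Each of $n$ experts $v$ has two rules $h_{v,0},h_{v,1}\in\mathcal H$. On a case $(x,z)$ she intends the decision $h_{v,z}(x)$. Her actual decision is flipped, independently of everything else, with known probability $\beta_v\le\beta<1/2$. Put $\Delta=1-2\beta$. Some of the rules may be known in advance.

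Halfspaces describe experts who each fit their own logistic model and apply their own threshold. The model of [1] is the noiseless case in which $x$ is the true risk and $\mathcal H$ consists of thresholds.

**Drifting populations.** In each of $T\ge2$ rounds, a batch of $m\le n$ cases $(x_{t,i},z_{t,i})$ arrives. The algorithm assigns them to distinct experts and observes the resulting $m$ decisions.

Each case is drawn from a distribution chosen as a function of the earlier cases (including those in its batch), assignments and decisions. The population is *$\sigma$-smooth*, for $0<\sigma\le1$, if the $x$-marginal of this distribution is always at most $\mu/\sigma$.

**Accuracy and fairness.** A *table* is a matrix $Y\in\{0,1\}^{n\times m}$. The true table $Y_t$ lists every expert's intended decision on every case of round $t$. For an assignment $\mathbf v=(v_1,\dots,v_m)$, put $q_i=\beta_{v_i}+(1-2\beta_{v_i})Y_{v_i,i}$. Its utility and its violation are
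$$u_t(\mathbf v,Y)=\sum_i q_i\,(p(x_{t,i},z_{t,i})-c),\qquad \phi_t(\mathbf v,Y)=\sum_z\operatorname{dist}\Big(\sum_{i:z_{t,i}=z}f(x_{t,i},z,q_i),\ I_{t,z}\Big).$$
Here the benefit $f$ is known and $1$-Lipschitz in $q$, and the intervals $I_{t,z}$ are determined by the batch. An assignment is *fair* if its violation is zero.

The disparate impact constraint of [1] takes $f=q$ or $f=1-q$. Its interval is centered at the benefit under the optimal fair decision rule and has radius $\alpha m_z(t)$, where $m_z(t)$ is the number of cases from group $z$.

A *planner* $\Pi$ is a fixed measurable map from a batch and a table to an assignment. We suppress the batch in the notation. The *exact planner* minimizes the violation and, subject to that, maximizes the utility. Our upper bounds hold for every planner, including approximate ones. If the algorithm plays $\mathbf v_t$, its regret and excess violation are
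$$R(T)=\mathbb E\sum_t\big[u_t(\Pi(Y_t),Y_t)-u_t(\mathbf v_t,Y_t)\big],\qquad U(T)=\mathbb E\sum_t\big[\phi_t(\mathbf v_t,Y_t)-\phi_t(\Pi(Y_t),Y_t)\big].$$

An instance is *safe* if $\phi_t(\Pi(Y),Y)=0$ for every batch that can occur and every table $Y$ that agrees with the known rules. For the exact planner, this holds whenever the known rules guarantee a fair fallback assignment.

## 4 Proposed Algorithms

We first set up two tools. We then apply them to posterior sampling and to an algorithm that needs no prior.

**Confidence sets.** Put $S=mT/\sigma$. By Haussler's theorem [14], an $\varepsilon$-separated subset of $\mathcal H$ in $L_1(\mu)$ has at most $e(D+1)(2e/\varepsilon)^D$ elements. Let $G$ be a maximal such set that contains the constants, for $\varepsilon=1/(ST)$. Each $h\in\mathcal H$ then has a fixed representative $\bar h\in G$ with $\mu(h\ne\bar h)\le\varepsilon$. For an integer $k\ge1$, set
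$$\ell=\log(T|G|),\qquad N=4\ell/\Delta^2,\qquad L=2(N+1+\ell),\qquad b=k+\lceil2S\rho(k)+4\ell\rceil.$$
Thus $1\le\ell=O(D\log S)$ and $L\le12\ell/\Delta^2$.

Fix a pair $(v,z)$, and write $h=h_{v,z}$ and $g^*=\bar h$. A case is *observed* if it has attribute $z$ and is decided by $v$. Let $\mathrm{err}_t(g)$ count the cases observed before round $t$ on which $g$ differs from the actual decision. Define
$$V_t=\{g\in G:\ \mathrm{err}_s(g)\le\min_{g'\in G}\mathrm{err}_s(g')+\ell/\Delta\ \text{ for all } s\le t\}.$$

**Lemma 1.** *For any algorithm and any $\sigma$-smooth population, there is an event $\mathcal E$ of probability at least $1-2/T$ on which, for all $t\le T+1$:*

*(a) $h$ and $g^*$ agree on all $mT$ cases;*

*(b) $g^*\in V_t$;*

*(c) every $g\in V_t$ differs from $g^*$ on at most $N$ cases observed before round $t$.*

**Counting probes.** The main step is to show that a long run of exploration produces a configuration with large exposures. Let $(\mathcal G_t)$ be a filtration such that $\mathcal G_t$ determines $g^*$, the batches up to round $t$, and the probes before round $t$. In each round there is at most one *probe*. This is a random pair $(g,i)\in G\times[m]$ such that

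- $g(x_{t,i})\ne g^*(x_{t,i})$, and
- $g$ differs from $g^*$ on at most $N$ previously probed cases.

Let $w(g,t,i)$ be the conditional probability, given $\mathcal G_t$, that round $t$ has probe $(g,i)$. Put
$$Q=\sum_{g,t,i}w(g,t,i)\le T,\qquad M=\sum_g\max_{t,i}w(g,t,i).$$

**Proposition 2.** *For every $\sigma$-smooth population and every $k\ge1$, with probability at least $1-2/T$,*
$$Q\le16kL+8bM.$$

Both statements are proved in Appendix A.

**Assignments with a prior.** Suppose the $2n$ rules are drawn from a known prior, which may correlate them. In each round, posterior sampling draws all the rules from their exact joint posterior, forms their table $\widehat Y_t$, and plays $\Pi(\widehat Y_t)$. It does not use $\mu$, $\sigma$, $\rho$ or $T$.

**Theorem 3.** *For every prior, planner and $\sigma$-smooth population, posterior sampling satisfies*
$$|R(T)|,\ |U(T)|\ \le\ C\,n\,\Delta^{-2}\,\ell\,\big(\kappa(S)+\ell\big),$$
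*where $C$ is an absolute constant and the expectations include the prior.*

*Proof.* The first step is the probability matching argument of [5]. Let $\mathcal F_t$ be the algorithm's information just before it samples in round $t$. Given $\mathcal F_t$, the true and sampled rules are independent and identically distributed. Hence
$$\mathbb E\,u_t(\Pi(Y_t),Y_t)=\mathbb E\,u_t(\Pi(\widehat Y_t),\widehat Y_t),$$
and likewise for $\phi_t$. Both $u_t$ and $\phi_t$ depend only on the assigned entries of the table, and changing one entry changes them by at most $1$. So $|R(T)|$ and $|U(T)|$ are at most the expected number of *surprises*, meaning assigned entries at which $Y_t$ and $\widehat Y_t$ differ.

Fix $(v,z)$. Let $\hat h_t$ be its sampled rule and $g_t$ the representative of $\hat h_t$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the true rules. Declare a probe $(g_t,i)$ if $v$ receives case $i$, this case has attribute $z$, and the two conditions for a probe hold.

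Call a rule *plausible* in round $t$ if its representative lies in $V_t$ and agrees with it on the current batch. The set of plausible rules is determined by $\mathcal F_t$. By Lemma 1, $h$ is implausible with probability at most $2/T$, so the same holds for $\hat h_t$. On $\mathcal E$, every surprise caused by a plausible sample is a probe. The pair therefore has at most $\mathbb EQ+4$ surprises in expectation.

It remains to bound $M$. We have $w(g,t,i)\le\pi_t(g):=\Pr(g^*=g\mid\mathcal F_t)$. This is a martingale with values in $[0,1]$ and mean $\pi(g)=\Pr(g^*=g)$. Doob's maximal inequality gives
$$\mathbb EM\le\sum_g\int_0^1\min\{1,\pi(g)/y\}\,dy=\sum_g\pi(g)\Big(1+\log\frac1{\pi(g)}\Big)\le1+\ell.$$
By Proposition 2, $\mathbb EQ\le16kL+8b(1+\ell)+2$. Sum over the $2n$ pairs and take the $k$ that attains $\kappa(S)$. ∎

Since $\kappa(S)\le(m/\sigma)\kappa(T)$, this proves claim I.

**Assignments without a prior.** The next algorithm takes a budget $k$ and knows $\mathcal H,\mu,\sigma$ and $T$. It combines query by committee [15] with a weight bonus for dissenting rules, similar to the one used in deterministic apple tasting [16].

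Put $\tau=k/b$ and $\eta=1/(64b)$. Each pair $(v,z)$ with an unknown rule keeps weights $\omega_t(g)$ on $G$, initially $1$. Let $\nu_t$ be the distribution on $V_t$ proportional to these weights. Let $a_t(g)$ be the $\nu_t$-mass of the rules that differ from $g$ on some current case with attribute $z$. If $V_t$ is empty, the pair is skipped and its table entries are set to $0$.

— *Testing.* Visit the pairs in a fixed order. At each visit, draw two independent rules from $\nu_t$. If they differ on a current case with attribute $z$, then with probability $\tau$ run a *test*: give the first such case to $v$, complete the assignment arbitrarily, and stop visiting.

— *Planning.* If there was no test, fill in a table using the known rules and the $\nu_t$-majority votes. Play the planner's assignment for this table.

— *Updating.* For every visited pair, set $\omega_{t+1}(g)=(1+\eta a_t(g))\,\omega_t(g)$. Other weights stay unchanged.

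**Theorem 4.** *For all rules in $\mathcal H$, every planner and every $\sigma$-smooth population, the expected number of rounds with $\mathbf v_t\ne\Pi(Y_t)$ is $O(nLb)$. In particular,*
$$R(T)=O\big(mnL\,(k+S\rho(k)+\ell)\big).$$
*On safe instances, the expected number of unfair rounds is $O(nL(k+L))$. The implied constants are absolute.*

The proof is in Appendix B.

## 5 Optimal Rates

We now show that the hiding profile also gives lower bounds, and we compute it for linear experts.

### 5.1 General classes

**Theorem 5.** *Fix any $\mathcal H,\mu$ as in Section 2, any $n\ge m\ge3$, and any $T$ and $k$. Consider noiseless experts, the exact planner, and the disparate impact constraint with $\alpha=c=1/2$. There are a risk function, a $1$-smooth population, and finitely many pools $P_0$ and $(P_j)_{j\in J}$, all giving safe instances and differing in a single rule, such that every algorithm satisfies at least one of the following.*

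*(a) On $P_0$, it has at least $k/16$ unfair rounds in expectation, and regret at least $k/160$.*

*(b) On at least half of the pools $P_j$, it has regret at least $T\rho(k)/80-1$.*

*Moreover, for some risk function, prior and $1$-smooth population, every algorithm has regret at least $\kappa(T)/640-1$.*

The proof is in Appendix C. Together with Theorems 3 and 4, it shows that the worst-case Bayesian regret and the prior-free minimax regret both have order $\kappa(T)$, up to a factor $\log T$ and an additive $\log^2T$. Here $n,m,\sigma,\beta$ and $D$ are fixed.

### 5.2 Linear and threshold experts

**Theorem 6.** *Let $\mu$ be uniform on the unit ball $\mathbb B\subset\mathbb R^d$, and let $\mathcal H$ consist of the rules $\mathbf 1[u\cdot x\ge\theta]$ with $|u|=1$ and $\theta\in\mathbb R$. There is $c_d>0$ such that, for all $k$,*
$$c_d\,k^{-\frac{d+3}{d+1}}\le\rho(k)\le88d\,k^{-\frac{d+3}{d+1}}.$$
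*For $d=1$, the same bounds hold for the thresholds $\mathbf 1[x\ge\theta]$.*

The proof is in Appendix D. Substituting these bounds into Theorems 3–5 gives the following.

**Corollary 7.** *In the setting of Theorem 6, fix $d,\sigma,\beta$ and $n\ge m\ge3$.*

*(i) The optimal worst-case regret, with or without a prior, is $\widetilde\Theta(T^{(d+1)/(2d+4)})$. Posterior sampling meets this bound under every prior.*

*(ii) Let $0<\gamma\le\frac{d+1}{2d+4}$. On safe instances, one can have $\widetilde O(T^\gamma)$ expected unfair rounds together with regret $\widetilde O\big(T^{1-\gamma(d+3)/(d+1)}\big)$. Any algorithm with $O(T^\gamma)$ expected unfair rounds on all safe instances has worst-case regret $\Omega\big(T^{1-\gamma(d+3)/(d+1)}\big)$.*

The case $d=1$ applies to the model of [1] with continuous risks. For the upper bounds, take the risk itself as the feature. For the lower bounds, run the construction of Appendix C on the configuration of Appendix D, whose base rule is $0$, with $p(\cdot,0)$ and $p(\cdot,1)$ increasing affine maps onto $[0.6,0.7]$ and $[0.8,0.9]$. All experts then apply thresholds to the true risk, whose density is at most $10$.

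## 6 Conclusions

Under smoothed drift, the hiding profile determines how the cost of learning to assign experts grows with the horizon, and how accuracy trades against fairness during learning. Posterior sampling reaches the optimal worst-case rate, up to logarithms, without knowing the profile.

Several questions remain. We have not determined the optimal dependence on $n$, $m$ and $\sigma$. The lower bounds are worst-case, so particular priors and stationary populations may be easier. The results are statistical: Theorem 3 assumes access to the posterior and the planner, and Theorem 4 enumerates a cover. Finally, the experts' rules are fixed and their noise rates are known. Unknown noise and experts who change over time need further ideas.

## A Proofs of Lemma 1 and Proposition 2

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}=1/(T|G|)$.

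**Proof of Lemma 1.** Condition on the true rules. By smoothness, (a) fails with probability at most $S\varepsilon=1/T$.

For $g\in G$, let $n_t(g)$ count the cases observed before round $t$ on which $g\ne h$, and put $Z_t(g)=\mathrm{err}_t(g)-\mathrm{err}_t(h)$. Each of these cases adds to $Z_t(g)$ a $\pm1$ variable with conditional mean at least $\Delta$. By Hoeffding's lemma, $\exp(\Delta^2n_t(g)/2-\Delta Z_t(g))$ is a supermartingale. So with probability at least $1-1/T$,
$$Z_t(g)\ge\Delta\,n_t(g)/2-\ell/\Delta\quad\text{for all } g,t.$$
Under (a) we may replace $h$ by $g^*$, which gives (b). If $g\in V_t$, then $Z_t(g)\le\ell/\Delta$, so $n_t(g)\le N$. This gives (c). ∎

**Proof of Proposition 2.** Write $\lambda(t,i)=\sum_gw(g,t,i)$ and $w(g)=\sum_{t,i}w(g,t,i)$. For a rule with $w(g)>0$, let $t(g)$ be the last round in which some $w(g,t,i)$ is positive, and put
$$C_g=\{(t,i):\ t\le t(g),\ g(x_{t,i})\ne g^*(x_{t,i})\}.$$
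The two conditions for a probe are determined by $\mathcal G_t$, so almost surely they hold whenever $w(g,t,i)>0$. In particular, $w(g,\cdot,\cdot)$ is supported on $C_g$.

*Step 1: with probability at least $1-1/T$, every $C_g$ satisfies $\lambda(C_g)\le L$.*

This is a sequential form of the $\varepsilon$-net argument [17]. Fix $g$. Let $\xi_t$ indicate that round $t$ probes a case on which $g\ne g^*$, and let $y_t=\mathbb E[\xi_t\mid\mathcal G_t]$. Since $\mathbb E[e^{-\xi_t}\mid\mathcal G_t]\le e^{-y_t/2}$, Ville's inequality and a union bound give, with the stated probability,
$$\sum_{s\le t}y_s\le2\sum_{s\le t}\xi_s+2\ell\quad\text{for all } g,t.$$
At $t=t(g)$, the left side equals $\lambda(C_g)$, and $\sum_{s\le t}\xi_s\le N+1$.

*Step 2: if Step 1 succeeds and $Q>16kL+8bM$, then a witness exists.*

A *witness* is a $2k$-configuration with rules in $G$ and deadlines $t_j/T$, where $t_j\in[T]$, such that for each $j$ at least $b$ cases satisfy $t\le t_j$ and $x_{t,i}\in A_j(t/T)$.

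Fix the outcome of the process and perform an auxiliary experiment. Independently for $j=1,\dots,4k$, draw a rule $g_j$ with probabilities $w(g)/Q$. Then draw $2b$ cases for it, independently, with probabilities $w(g_j,t,i)/w(g_j)$. Call a draw for $j$ *bad* if it lies in $C_{g_l}$ for some $l\ne j$, or if it equals another draw for $j$.

A draw for $j$ has marginal distribution $\lambda/Q$ and is independent of $g_l$. It therefore lies in $C_{g_l}$ with probability at most $L/Q$. Two draws for $j$ coincide with probability
$$\sum_{g:w(g)>0}\frac{w(g)}Q\sum_{t,i}\frac{w(g,t,i)^2}{w(g)^2}\le\frac MQ.$$
So each draw is bad with probability at most $(4kL+2bM)/Q<1/4$. There are $8kb$ draws, so some outcome has fewer than $2kb$ bad ones. In that outcome, at least $2k$ indices have at least $b$ good draws each.

Keep $2k$ such indices, with base rule $g^*$ and $t_j=t(g_j)$. A good draw $(t,i)$ for $j$ lies in $C_{g_j}$, so $t\le t_j$ and $g_j\ne g^*$ there. It lies in no other $C_{g_l}$, so $g_l=g^*$ there whenever $t\le t_l$. Hence $x_{t,i}\in A_j(t/T)$. The good draws are distinct cases, so this is a witness.

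*Step 3: a witness exists with probability at most $1/T$.*

There are at most $(T|G|)^{2k+1}\le e^{3k\ell}$ candidate configurations. Fix one. Alternative $j$ has exposure $\frac1T\sum_{t\le t_j}\mu(A_j(t/T))$. Fewer than $k$ alternatives have exposure greater than $\rho(k)$, because deleting alternatives only increases exposures. So we can fix a set $J$ of $k$ alternatives with exposures at most $\rho(k)$.

Let $Z$ count the cases that fall in the private region of an active member of $J$. These regions are deterministic. Applying smoothness to one case at a time gives
$$\mathbb Ee^Z\le\exp\big((e-1)\,kS\rho(k)\big).$$
If the candidate is a witness, disjointness of the regions gives $Z\ge kb$. By Markov's inequality and the definition of $b$, this has probability at most $e^{-4k\ell}$. The union bound gives $e^{-k\ell}\le1/T$. ∎

## B Proof of Theorem 4

Fix a pair $(v,z)$ with an unknown rule. Let $\mathcal G_t$ contain everything that happens before its turn in round $t$, including whether it is visited. Put $r_t=\sum_g\nu_t(g)a_t(g)$ if it is visited and $r_t=0$ otherwise, and let $\bar r=\sum_tr_t$. The pair is tested with conditional probability $\tau r_t$.

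In a test, exactly one of the two drawn rules differs from $g^*$ on the tested case. Declare this rule and this case a probe if the second condition for a probe also holds. Then $w(g,t,i)\le2\tau\nu_t(g)$.

Work on the intersection of $\mathcal E$ with the event of Proposition 2. Its complement has probability at most $4/T$ and adds at most $4$ to each expected count below. By Lemma 1(c), all rules in $V_t$ satisfy the second condition. Hence
$$Q=\tau\bar r,\qquad M\le2\tau M_0,\qquad\text{where } M_0=\sum_g\max_t\nu_t(g).$$

**Movement of the weights.** Let $W_t=\sum_{g\in V_t}\omega_t(g)$. The bonus multiplies this total by $1+\eta r_t$. Passing from $V_t$ to $V_{t+1}$ then removes some fraction $\zeta_t$ of it. Since $W_1=|G|$ and $g^*\in V_{T+1}$,
$$\log\omega_{T+1}(g^*)+\sum_t\zeta_t\le\ell+\eta\bar r.\tag{1}$$
Both terms on the left are nonnegative.

The bonus raises $\nu_t(g)$ by at most $\eta a_t(g)\nu_t(g)$, and these increases sum to at most $\eta r_t$. The increases caused by removal and renormalization sum to $\zeta_t$. Therefore
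$$M_0\le1+\eta\bar r+\sum_t\zeta_t\le1+\ell+2\eta\bar r.$$
Divide the inequality of Proposition 2 by $\tau=k/b$ to get
$$\bar r\le16bL+16b(1+\ell)+32b\eta\bar r\le32bL+\bar r/2.$$
It follows that $\bar r\le64bL$, $\eta\bar r\le L$ and $M_0\le3L$.

**Tests.** The expected number of tests of the pair is $\mathbb E[\tau\bar r]\le64kL+4$.

**Wrong entries.** In a round without a test, every pair is visited. If some table entry of this pair is wrong, then $a_t(g^*)\ge1/2$, so the weight of $g^*$ grows by a factor of at least $1+\eta/2\ge e^{\eta/4}$. By (1), there are at most $4(\ell+L)/\eta\le512bL$ such rounds.

A round with no test and no wrong entry plays $\Pi(Y_t)$. Any other round has regret at most $m$. Summing over the pairs proves the first two claims.

**Wrong assigned entries.** Suppose that, in a round without a test, $v$ receives a case from group $z$ on which her table entry is wrong. Then rules of total $\nu_t$-mass at least $1/2$ differ from $g^*$ on this observed case. By Lemma 1(c), a given rule can do so at most $N+1$ times while it is in $V_t$. So there are at most $2(N+1)M_0\le3L^2$ such rounds.

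On a safe instance, a round with no test and no wrong assigned entry is fair. Summing over the pairs proves the last claim. ∎

## C Proof of Theorem 5

Take a $k$-configuration with all exposures at least $\rho(k)/2$. Split each private region according to the value of $h_0$. There are a value $y$ and a set $J$ of at least $k/2$ alternatives that each have exposure at least $\rho(k)/4$ inside $\{h_0=y\}$. We treat $y=0$. For $y=1$, exchange the two decisions and replace $p$ by $1-p$ throughout. Write $A^0_j(s)=A_j(s)\cap\{h_0=0\}$.

**The instance.** Take any risk function with $p(x,0)\in[0.6,0.7]$ and $p(x,1)\in[0.8,0.9]$. All features are drawn independently from $\mu$. Cases $2,\dots,m$ always belong to group $0$. In round $t$, case $1$ belongs to group $1$ exactly when $x_{t,1}\in A_j^0(t/T)$ for some active $j\in J$.

Experts $2,\dots,m$ always decide $1$, and experts $m+1,\dots,n$ always decide $0$. Expert $1$ decides $0$ on group $0$. All these rules are known. Her rule on group $1$ is $h_0$ in pool $P_0$ and $h_j$ in pool $P_j$.

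The optimal fair decision rule always decides $1$. So a round is fair exactly when at least half of the cases in each group receive decision $1$. The *fallback* gives a lowest-risk case to expert $1$ and the other cases to experts $2,\dots,m$. That case belongs to group $0$, which has at least two cases. Hence the fallback is fair and the instance is safe.

Measure losses against deciding $1$ on every case. If expert $1$ would decide $1$ on case $1$, the optimal loss is zero. Otherwise some case must receive decision $0$, and the fallback is optimal, with loss at most $0.2$. In both situations the planner maximizes utility over all assignments, so no round has negative regret.

**Many tests.** Call a round a *test* if expert $1$ receives a case from group $1$. Under $P_0$ she decides $0$ on it, so the round is unfair and has regret at least $0.3-0.2=0.1$. If the expected number of tests under $P_0$ is at least $k/16$, then (a) holds.

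**Few tests.** Otherwise, let $F_j$ be the event that, in the run under $P_0$, some test in a round $t\le Te_j$ falls in $A_j^0(t/T)$. The regions are disjoint, so
$$\sum_{j\in J}\Pr(F_j)<k/16\le|J|/8.$$
Hence at least half of the $j\in J$ have $\Pr(F_j)\le1/4$. Fix such a $j$.

Run the algorithm under $P_0$ and $P_j$ with the same features and the same internal randomness. While $j$ is active, $h_j$ and $h_0$ agree on every group-$1$ case outside $A_j^0(t/T)$. So outside $F_j$, the two runs coincide through round $\lfloor Te_j\rfloor$.

Let $Z$ count the rounds $t\le Te_j$ with $x_{t,1}\in A_j^0(t/T)$. Outside $F_j$, none of these rounds is a test, so each has regret at least $0.1$ under $P_j$. The variable $Z$ is a sum of independent indicators. Since the regions grow with time, its mean $\lambda$ is at least $T\rho(k)/4-1$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Z\,\mathbf 1_{F_j^c}]\ge\lambda-\tfrac12\sqrt{\lambda^2+\lambda}\ge\lambda/2-1/4.$$
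This gives (b).

**The Bayesian bound.** Let $k$ be the largest integer with $T\rho(k)\ge k$. If there is none, then $\kappa(T)<2$ and the claim is trivial. Otherwise $\kappa(T)<2(k+1)$. Put prior mass $1/2$ on $P_0$ and spread the rest uniformly over the $P_j$. The regret is then at least
$$\min\{k/320,\ (k/80-1)/4\}\ge\kappa(T)/640-1.\qquad∎$$

## D Proof of Theorem 6

Put $a=2/(d+1)$. The following lemma uses the device of shifting points along their outer normals, which comes from polyhedral approximation [18].

**Lemma 8.** *Given finitely many unit vectors $u_j$ and reals $\theta_j$, let*
$$K_j=\{x\in\mathbb B:\ u_j\cdot x\ge\theta_j,\ \ u_l\cdot x\le\theta_l\text{ for all } l\ne j\}.$$
*Then $\sum_j\min\{\mu(K_j),\delta\}\le11d\,\delta^a$ for every $\delta>0$.*

*Proof.* The sets $K_j$ overlap only in null sets. Put $r=3\delta^{1/(d+1)}$. We may assume $r\le1$, since otherwise the bound exceeds $1$.

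We use a standard consequence of the monotonicity of surface area. If $K\subset R\mathbb B$ is convex, then the points of $K$ within distance $s$ of its boundary have volume at most $s\,dR^{d-1}\operatorname{vol}(\mathbb B)$.

For each nonempty $K_j$, let $x_j$ maximize $u_j\cdot x$ on $K_j$. Call $j$ *shallow* if $u_j\cdot x_j\le\theta_j+r^2$, and *deep* otherwise.

The convex set $\{x\in\mathbb B:u_j\cdot x\le\theta_j+r^2\text{ for all shallow }j\}$ contains every shallow $K_j$, and each point of a shallow $K_j$ is within $r^2$ of its boundary. So the shallow sets have total measure at most $dr^2=9d\delta^a$.

For distinct deep $j,l$, we have $u_j\cdot(x_j-x_l)>r^2$, and the same with $j$ and $l$ exchanged. Thus the points $y_j=x_j+u_j$ satisfy
$$|y_j-y_l|^2\ge4(u_j-u_l)\cdot(x_j-x_l)>8r^2.$$
The balls of radius $r$ around them are therefore disjoint. They lie in the convex set
$$K=\operatorname{conv}\{x_j:j\text{ deep}\}+(1+r)\mathbb B\subset3\mathbb B.$$
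The point $y_j+ru_j$ maximizes $u_j\cdot x$ on $K$, so each ball lies within $2r$ of the boundary of $K$. Comparing volumes, there are at most $2d(3/r)^{d-1}=2d\,\delta^{a-1}$ deep indices. They contribute at most $2d\delta^a$. ∎

**Upper bound.** Take any $k$-configuration and put $\delta=2/k$. At a fixed time $s$, apply Lemma 8 to the active halfspaces $\{h_j=1\}$. This controls the parts of the private regions in $\{h_0=0\}$. Applying it to the complementary halfspaces controls the other parts. Hence
$$\sum_{j\text{ active}}\min\{\mu(A_j(s)),\delta\}\le22d\,\delta^a.$$

The final regions $A_j(e_j)$ are pairwise disjoint. Indeed, if $l\ne j$ and $e_l\ge e_j$, then $h_l=h_0$ on $A_j(e_j)$, whereas $h_l\ne h_0$ on $A_l(e_l)$. So at least $k/2$ alternatives have $\mu(A_j(e_j))\le\delta$, and their earlier regions are no larger. Integrating over $s$ shows that their exposures sum to at most $22d\delta^a$. One of them has exposure at most $44d\delta^a/k\le88d\,k^{-1-a}$.

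**Lower bound.** Constants in this paragraph depend only on $d$. For an integer $q\ge1$, put $\psi=1/(2q)$ and $r_i=1/2+i\psi$ for $0\le i\le q$. Choose a set $\mathcal U$ of $\Omega(\psi^{-(d-1)/2})$ unit vectors at mutual distances greater than $4\sqrt\psi$. For $d=1$, take $\mathcal U=\{1\}$. Let $h_0=0$. For each $i\in[q]$ and $u\in\mathcal U$, take the alternative $\mathbf 1[u\cdot x\ge r_{i-1}]$ with deadline $i/q$.

Consider the cap $\{x:|x|<r_i,\ u\cdot x\ge r_{i-1}\}$. Each of its points satisfies
$$\big|x/|x|-u\big|^2\le2(1-r_{i-1}/r_i)\le4\psi.$$
So the caps with the same $i$ are disjoint. They also avoid the halfspaces of all alternatives with larger $i$. Hence each cap is private to its alternative for all times in $((i-1)/q,\,i/q]$.

Up to a null set, the cap contains a cone of height $\psi$ and base radius $\sqrt{r_i^2-r_{i-1}^2}\ge\sqrt\psi$. Its measure is therefore $\Omega(\psi^{(d+1)/2})$. We obtain $\Omega(q^{(d+1)/2})$ alternatives, each with exposure $\Omega(q^{-(d+3)/2})$. Take $q=\Theta(k^{2/(d+1)})$ large enough to give at least $k$ alternatives, and keep $k$ of them. This gives $\rho(k)=\Omega(k^{-(d+3)/(d+1)})$. For $d=1$, all the rules used are thresholds. ∎
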